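\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On the crossings of the empirical moment generating function of a normal sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\footnotetext{{\em Mathematics Subject Classification.} Primary 62E20, Secondary 60G15, 62G30}

\begin{abstract}
The empirical moment generating function of a standardized normal sample meets $\exp(t^2/2)$ about $\sqrt{2\log n}/\pi$ times. We obtain a central limit theorem for this number, the limit law of the last crossing, and the decay rate of the probability of a single crossing.
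\end{abstract}

\section{Introduction}
Tests for normality that rest on the empirical moment generating function have been developed in \cite{zghoul}, \cite{hk}, \cite{hj} and \cite{hv}; see \cite{eh} for a survey. That work measures how far an empirical curve lies from its normal counterpart. Here we ask how often the two curves meet.

Let $X_1,X_2,\ldots$ be independent observations from a non-degenerate normal law, and put
\[
\Xb=\frac1n\sum_{j=1}^nX_j,\qquad S_n^2=\frac1n\sum_{j=1}^n(X_j-\Xb)^2,\qquad Y_{n,j}=\frac{X_j-\Xb}{S_n}.
\]
The statistic analysed by Henze and Koch \cite{hk} is $n\int(M_n(t)-M_0(t))^2\e^{-\beta t^2}\dd t$ with $\beta>2$, where
\[
M_n(t)=\frac1n\sum_{j=1}^n\e^{tY_{n,j}},\qquad M_0(t)=\e^{t^2/2}.
\]
Our object is the number of crossings
\[
N_n=\#\{t\in\RR\setminus\{0\}:M_n(t)=M_0(t)\}.
\]
It is finite, because $M_n-M_0$ is analytic and negative for large $|t|$. For $n\ge3$ the sample skewness is almost surely nonzero. Then $M_n-M_0$ changes sign at the origin, and so $N_n\ge1$.

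By Theorem 1 of \cite{hk}, $\sqrt n(M_n-M_0)$ converges in a weighted $L^2$-space to a Gaussian process $W$, and $\e^{-t^2}W(t)$ has covariance
\[
\e^{-(s-t)^2/2}-\e^{-(s^2+t^2)/2}\Big(1+st+\frac{s^2t^2}{2}\Big).
\]
Away from the origin this is almost stationary, which suggests that $N_n\to\infty$. To find the rate, one has to follow $M_n$ up to arguments of order $\sqrt{\log n}$, where the extreme observations take over.

We show that $N_n$ is asymptotically normal, with centre $\sqrt{2\log n}/\pi$ and fluctuations of order $(\log n)^{1/4}$. Nearly all crossings satisfy $|t|\le\frac12\sqrt{2\log n}$, but about $(\log\log n)/(2\pi)$ of them lie further out. The last one, divided by $\sqrt{2\log n}$, converges in law to the largest real zero of the zeta function of a Poisson process. Moreover,
\[
\PP(N_n=1)=\exp\big(-(\theta+o(1))\sqrt{2\log n}\,\big),
\]
where $\theta$ is the persistence exponent of the Gaussian process with covariance $\e^{-(s-t)^2/2}$. The same formula gives the null probability that the likelihood ratio statistic for homogeneity in a normal location mixture equals zero.

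The closest earlier work known to us concerns that mixture problem. Hartigan \cite{hartigan} showed that the statistic diverges. Bickel and Chernoff \cite{bc} and Liu and Shao \cite{ls} found its limit law from the supremum of a normalized empirical moment generating function. The strong approximation on $|t|<\frac12\sqrt{2\log n}$ is the idea of \cite{bc}, and Lemma \ref{couple} is a quantitative form of it. The passage from normal to stable fluctuations of $\sum_j\e^{tX_j}$ is known from the random energy model \cite{bkl}, \cite{bbm}. Kabluchko and Klimovsky \cite{kk} studied the complex zeros of this sum and obtained the Poisson zeta function as a limit. For Weyl polynomials, which have independent coefficients, analogues of Corollary \ref{clt} and Theorem \ref{few} are in \cite{dv}, \cite{sm} and \cite{cp}. We know of no previous result on $N_n$ or on the decay rate of the atom of the likelihood ratio statistic.

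Section \ref{secnull} contains the central limit theorem, and Section \ref{secout} treats the outer crossings. Section \ref{secfew} deals with the two small probabilities, except for one estimate that is proved in Section \ref{sectech}. Section \ref{secrem} collects comments and questions.

\section{The limit null distribution of $N_n$}\label{secnull}
By affine invariance we take the $X_j$ standard normal, with density $\varphi$ and distribution function $\Phi$. Define $b=b_n>0$ by
\[
n=\sqrt{2\pi}\,b\,\e^{b^2/2},
\]
so that $b=\sqrt{2\log n}+o(1)$, and put $\delta=b^{-5}$. Inequalities are asserted for large $n$, and $c,C$ are positive constants that may change from line to line. We write $Z(f,I)$ for the number of zeros of $f$ in $I$.

With independent standard normal variables $g_0,g_1,\ldots$, let
\[
G(z)=\sum_{k\ge0}g_k\frac{z^k}{\sqrt{k!}},\qquad \xi(z)=\e^{-z^2/2}G(z).
\]
On $\RR$, the process $\xi$ is stationary with covariance $\e^{-(s-t)^2/2}$. Rice's formula gives $\BE Z(\xi,[0,x])=x/\pi$. By \cite{cuzick} and \cite{slud}, there is a constant $\sigma^2\in(0,\infty)$ such that
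\begin{equation}\label{cuz}
x^{-1/2}\big(Z(\xi,[0,x])-x/\pi\big)\vertk{\rm N}(0,\sigma^2)\quad\text{as }x\to\infty.
\end{equation}
Numerically, $\sigma^2\approx0.18$, see \cite{dv}.

\begin{theo}\label{main}
For each $n$, the sample and $\xi$ can be defined on one probability space in such a way that
\[
N_n=Z\big(\xi,[-b/2,b/2]\big)+O_\PP\big((\log\log n)^2\big).
\]
\end{theo}

\begin{coro}\label{clt} We have
\[
\frac{N_n-\sqrt{2\log n}/\pi}{(2\log n)^{1/4}}\vertk{\rm N}(0,\sigma^2).
\]
\end{coro}

The corollary follows from the theorem and (\ref{cuz}). To prepare the proof of the theorem, put
\[
L_n(z)=\frac1n\sum_{j=1}^n\e^{zX_j-z^2/2},\qquad w_n(z)=z\Xb+\frac{z^2}{2}(S_n^2-1),\qquad Q_n=\e^{w_n},
\]
\[
G_n=\sqrt n\,(L_n-1),\qquad D_n=\sqrt n\,(L_n-Q_n).
\]
Since $(M_n-M_0)(S_nu)=\e^{u^2/2-u\Xb}(L_n(u)-Q_n(u))$, the crossings are $S_n$ times the nonzero real zeros of $D_n$.

We use two standard facts. Let $f$ be analytic near a closed disc $B$ with centre $z_0$, and let $\lambda B$ be the concentric disc whose radius is smaller by the factor $\lambda\in(0,1)$. Jensen's formula gives
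\begin{equation}\label{jensen}
Z(f,\lambda B)\le\frac{\log\big(\max_B|f|/|f(z_0)|\big)}{\log(1/\lambda)}.
\end{equation}
For random $f$, the mean value inequality for $|f|^2$ gives
\begin{equation}\label{mean}
\BE\max_{\lambda B}|f|^2\le(1-\lambda)^{-2}\sup_{z\in B}\BE|f(z)|^2 .
\end{equation}

\begin{lem}\label{couple}
Let $\log b\le\ell\le b^{2/3}$, $h=b/2-\ell$, and
\[
\|f\|=\sup\big\{|f(z)|\e^{-(\re z)^2/2}:|\re z|\le h+2,\ |\im z|\le2\big\}.
\]
There are a coupling of the sample with $G$ and an event $\Omega_n$ with $\PP(\Omega_n^c)\le2\e^{-\ell^2/3}$ on which
\[
\sqrt n|\Xb|\le b,\quad\sqrt n|S_n^2-1|\le b,\quad\max_{|z|\le2}|G(z)|\le b,\quad\|G_n-G+g_0\|\le\e^{-\ell^2/3}.
\]
\end{lem}

{\sc Proof.} Let $\alpha_n(x)=n^{-1/2}\sum_j({\bf 1}\{X_j\le x\}-\Phi(x))$. By \cite{kmt}, there is a coupling with a Brownian bridge $B_n$ such that $\Delta=\alpha_n-B_n\circ\Phi$ satisfies $\BE\sup|\Delta|\le Cn^{-1/2}\log n$. Also, $\alpha_n(x)$ and $B_n(\Phi(x))$ have variance at most $\e^{-x^2/2}$. Hence
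\[
\BE|\Delta(x)|\le Cb^2\exp\big(-\max(x^2,b^2)/4\big).
\]
Integration by parts gives $G_n(z)=-z\int\e^{zx-z^2/2}\alpha_n(x)\,\dd x$. Replacing $\alpha_n$ by $B_n\circ\Phi$ yields a Gaussian entire function with the same covariance $\e^{st}-1$. We obtain $G$ by adding an independent standard normal variable $g_0$.

The maximum of $ux-u^2$ over $|u|\le h+2$ equals $x^2/4-(|x|/2-h-2)_+^2$ and increases with $|x|$. Therefore
\[
\BE\|G_n-G+g_0\|\le Cb^3\Big(b\,\e^{-(\ell-2)^2}+\int_b^\infty\e^{-(x/2-h-2)^2}\dd x\Big)\le\e^{-2\ell^2/3}.
\]
Markov's inequality takes care of the last condition. Each of the other three fails with probability at most $\e^{-cb^2}$, by Gaussian and chi-square tail bounds. \qed

On $\Omega_n$ we have, for $|z|\le3b$,
\begin{equation}\label{qn}
\sqrt n\,|Q_n(z)-1|\le2b(1+|z|^2),\qquad\sqrt n\,|Q_n(z)-1-w_n(z)|\le Cb^6/\sqrt n .
\end{equation}
Put $\xi_n(z)=\e^{-z^2/2}D_n(z)$. Within distance 1 of the set $\{u\in\RR:\ell\le|u|\le h\}$, it follows that $|\xi_n-\xi|\le C\e^{-\ell^2/3}+Cb^3\e^{-(\ell-1)^2/2}$. By Cauchy's estimate,
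\begin{equation}\label{close}
|\xi_n(u)-\xi(u)|+|\xi_n'(u)-\xi'(u)|<\delta\qquad\text{on }\Omega_n,\text{ for }\ell\le|u|\le h .
\end{equation}

{\sc Proof of Theorem \ref{main}.} Take $\ell=\log b$. With probability tending to one, $|\xi'|+|\xi''|\le\log b$ on $[-b,b]$. In that case, a point of $[-b,b]$ with $|\xi|,|\xi'|\le\delta$ produces a point of a fixed grid of mesh $\delta$ with $|\xi|,|\xi'|\le2\delta\log b$. As $\xi(u)$ and $\xi'(u)$ are independent and standard normal, this has probability $O(b\delta\log^2b)=o(1)$. We may thus assume that $|\xi'|>\delta$ wherever $|\xi|\le\delta$, and that (\ref{close}) holds.

Let $I$ be $[\ell,h]$ or $[-h,-\ell]$. All zeros of $\xi$ and $\xi_n$ in $I$ belong to $\{u\in I:|\xi(u)|\le\delta\}$, and both functions are strictly monotone on each component of this set. On a component that contains no endpoint of $I$, the function $\xi$ runs from $\pm\delta$ to $\mp\delta$, so each function has exactly one zero there. Hence $|Z(D_n,I)-Z(\xi,I)|\le2$.

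The rest of $[-b/2,b/2]$ contains $O_\PP(\ell)$ zeros of $\xi$. Next, $\BE|G_n(z)|^2\le\e^{|z|^2}$, so (\ref{mean}) and (\ref{qn}) give $\max_{|z-1|\le2\ell+2}|D_n(z)|=O_\PP(\e^{C\ell^2})$. Since $D_n(1)\vertk{\rm N}(0,\e-5/2)$, inequality (\ref{jensen}) yields $Z(D_n,[-\ell,\ell])=O_\PP(\ell^2)$. By symmetry, it remains to show that
\begin{equation}\label{rest}
Z(D_n,[h,\infty))=O_\PP(\ell^2).
\end{equation}
This is done in the proof of Theorem \ref{outer}. \qed

\section{The outer crossings}\label{secout}
Let $N_n^*$ be the number of crossings with $|t|>b/2$, and let $\tau_n$ be the largest solution of $M_n(t)=M_0(t)$. For the points $\Gamma_1<\Gamma_2<\cdots$ of a unit rate Poisson process on $(0,\infty)$, put
\[
\zeta(s)=\lim_{K\to\infty}\Big(\sum_{\Gamma_j\le K}\Gamma_j^{-s}-\frac{K^{1-s}}{1-s}\Big),\qquad\frac12<\re s<1 .
\]
Almost surely, the limit exists locally uniformly and is the meromorphic continuation of $\sum_j\Gamma_j^{-s}$ from $\re s>1$. This continuation has a simple pole with residue 1 at $s=1$, see \cite{kk}.

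\begin{theo}\label{outer} \mbox{}
\begin{enumerate}
\item[a)] $N_n^*/\log\log n\to1/(2\pi)$ in probability.
\item[b)] Almost surely, $\zeta$ has a largest zero $s^*$ in the interval $(1/2,1)$, and $\tau_n/\sqrt{2\log n}\vertk s^*$.
\end{enumerate}
\end{theo}

{\sc Proof.} We keep $\ell=\log b$. The independent points $V_j=\exp(b(b-X_j))$, $j\le n$, have the intensity measure
\[
\nu_n(\dd v)=\exp\Big(-\frac{\log^2v}{2b^2}\Big)\dd v,\qquad v>0.
\]
Put $m_n(s)=\int v^{-s}\nu_n(\dd v)=\sqrt{2\pi}\,b\,\e^{(1-s)^2b^2/2}$. The function $s\mapsto D_n(sb)$ has the same real zeros and signs as
\[
\zeta_n(s):=m_n(s)\big(L_n(sb)-Q_n(sb)\big)=\sum_{j=1}^nV_j^{-s}-m_n(s)Q_n(sb).
\]
On $\Omega_n$, (\ref{qn}) gives
\begin{equation}\label{zn}
\Big|\zeta_n(s)-\sum_jV_j^{-s}+m_n(s)\Big|\le\e^{-b^2/20},\qquad0.4\le\re s\le1.6,\quad|\im s|\le1.
\end{equation}
For real $s\ge1$ we have $|w_n(sb)|\le s^2b^3/\sqrt n$ on $\Omega_n$, and thus
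\begin{equation}\label{far}
m_n(s)Q_n(sb)\ge m_n(1)\exp\big((s-1)^2b^2/4-2b^3/\sqrt n\big).
\end{equation}

Fix $v_0\in(0,1)$, on which constants may now depend. The event $F_n=\Omega_n\cap\{\min_jV_j>v_0\}$ has probability at least $1-v_0-o(1)$. As $v_0$ is arbitrary, it suffices to argue on $F_n$. There, $\sum_jV_j^{-s}-m_n(s)=A_n(s)-J_n(s)$ with
\[
A_n(s)=\sum_{V_j>v_0}V_j^{-s}-\int_{v_0}^\infty v^{-s}\nu_n(\dd v),\qquad J_n(s)=\int_0^{v_0}v^{-s}\nu_n(\dd v).
\]
In particular, $|\zeta_n-A_n|\le5$ on the part of the region in (\ref{zn}) where $\re s\le3/4$. Moreover, $\BE|A_n(s)|^2\le\kappa_n(\re s-1/2)$, where
\[
\kappa_n(w)=\int_{\log v_0}^\infty\e^{-2wy-y^2/(2b^2)}\dd y .
\]
We have $\kappa_n(w)\le Cb\,\e^{2w^2b^2}$ for every real $w$, and $\kappa_n(w)\asymp\min(b,1/w)$ for $0\le w\le2$. If $0\le w\le1/4$, then $A_n(1/2+w)$ is a sum of i.i.d.\ centred variables bounded by $1/v_0$. Its variance is $\kappa_n(w)-o(1)$, because $m_n(1/2)^2/n\to0$. The Berry--Esseen theorem therefore gives
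\begin{equation}\label{anti}
\PP\big(F_n,\ |\zeta_n(1/2+w)|\le x\big)\le C(x+1)\,\kappa_n(w)^{-1/2},\qquad x\ge0 .
\end{equation}

{\em Step 1: near and beyond $s=1$.} On $F_n$ we have $\sum_jV_j^{-s}\le v_0^{1-s}\sum_jV_j^{-1}$ for $s\ge1$, and $\BE\sum_jV_j^{-1}=m_n(1)$. So (\ref{far}) excludes zeros in $[3/2,\infty)$, up to probability $o(1)$. By (\ref{mean}), $\max_{[3/4,3/2]}|A_n|=O_\PP(1)$. The function $J_n$ is increasing, and $J_n(1-\varepsilon)\to v_0^\varepsilon/\varepsilon$. Consequently,
\begin{equation}\label{right}
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\PP\big(Z(\zeta_n,[1-\varepsilon,\infty))>0\big)=0 .
\end{equation}

{\em Step 2: compact subsets of $(1/2,1)$.} For fixed $K$, the points $V_j\le K$ converge in law to the points $\Gamma_j\le K$. The centred contribution of the other points has second moment at most $\int_K^\infty v^{-2\re s}\dd v$. By (\ref{mean}) and (\ref{zn}), $\zeta_n\vertk\zeta$ locally uniformly on $\{1/2<\re s<1,\ |\im s|<1\}$, as in \cite{kk}.

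Bulinskaya's lemma (see \cite{aw}) states that a $C^1$ process with locally uniformly bounded one-dimensional densities almost surely has no multiple zero. It applies to $\zeta$ on $(1/2,1)$, since
\[
|\BE\e^{{\rm i}x\zeta(s)}|=\exp\Big(-|x|^{1/s}\int_0^\infty(1-\cos v^{-s})\,\dd v\Big).
\]
Simple zeros are stable under $C^1$ convergence. Hence the real zeros of $\zeta_n$ in any compact subinterval of $(1/2,1)$ converge in law to those of $\zeta$. In particular, their number is $O_\PP(1)$.

{\em Step 3: upper bounds near $s=1/2$.} Let $2\le R\le\ell$. Apply (\ref{jensen}) and (\ref{mean}) to the discs with centre $1/2$ and radii $R/b$, $2R/b$, $3R/b$, and use (\ref{anti}) with $w=0$. This yields
\begin{equation}\label{edge}
Z\big(D_n,[b/2-R,b/2+R]\big)=O_\PP(R^2).
\end{equation}

Now let $w=2^{-i}\in[1/b,w_0]$, where $w_0\le1/12$ is fixed, and put $I_w=[1/2+w,1/2+2w)$. We use the discs with centre $s_w=1/2+3w/2$ and radii $w/2$, $w$, $5w/4$. Let $F_n'$ be the part of $F_n$ on which $|\zeta_n(s_w)|>1$ for all these $w$. Summing (\ref{anti}) gives $\PP(F_n\setminus F_n')\le C\sqrt{w_0}$. As $w_0$ is arbitrary, it suffices to argue on $F_n'$. By (\ref{anti}) and (\ref{mean}), each of the events
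\[
F_n'\cap\big\{\sqrt w\,|\zeta_n(s_w)|\le\e^{-x}\big\},\qquad F_n'\cap\Big\{\sqrt w\max_{|s-s_w|\le w}|\zeta_n(s)|\ge\e^{x}\Big\}
\]
has probability at most $C\e^{-x}$. Here we used that the first one is empty unless $\sqrt w\le\e^{-x}$. Thus (\ref{jensen}) gives
\begin{equation}\label{ui}
\PP\big(F_n',\ Z(\zeta_n,I_w)>3x\big)\le C\e^{-x},\qquad x\ge0 .
\end{equation}

{\em Step 4: a local limit.} Let $w$ depend on $n$, with $w\to0$ and $bw\to\infty$. By (\ref{mean}), the functions $z\mapsto\sqrt wA_n(1/2+wz)$ are tight on $\re z>0$. Their summands tend to zero uniformly, and their covariance at $z,z'>0$ is $w\kappa_n(w(z+z')/2)+o(1)\to1/(z+z')$. So they converge in law to the Gaussian analytic function $f$ with this covariance, which is familiar from random Dirichlet series \cite{bdim}. On $F_n$, replacing $A_n$ by $\zeta_n$ changes these functions by at most $5\sqrt w$ on compact sets.

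The process $\sqrt2\,\e^{x/2}f(\e^x)$ is stationary and ergodic with correlation $1/\cosh(x/2)$. Its zeros are simple, and they have intensity $1/(2\pi)$ by Rice's formula. By the ergodic theorem,
\[
\varepsilon_K:=\frac1K\,\BE\Big|Z(f,[1,2^K))-\frac{K\log2}{2\pi}\Big|\to0\qquad\text{as }K\to\infty .
\]
As in Step 2, the zero counts converge in law, and (\ref{ui}) provides uniform integrability. Hence, for each fixed integer $K$,
\[
\BE\,{\bf 1}_{F_n'}\Big|Z\big(\zeta_n,[\tfrac12+w,\tfrac12+2^Kw)\big)-\frac{K\log2}{2\pi}\Big|\le K\varepsilon_K+o(1).
\]
Since the sequence $w$ was arbitrary, this holds uniformly in dyadic $w\in[\ell/b,1/\ell]$.

{\em Step 5: conclusion.} We sum the last bound over $(1+o(1))\log b/(K\log2)$ consecutive blocks. There remain $O(\log\ell)$ intervals $I_w$, which are covered by (\ref{ui}). Using Steps 1 and 2 and (\ref{edge}) with $R=2$, and letting $K\to\infty$, we get
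\[
Z(D_n,[b/2,\infty))=(1+o_\PP(1))\frac{\log b}{2\pi}.
\]
Together with (\ref{edge}) for $R=\ell$, this proves (\ref{rest}). Since $b/S_n-b=o_\PP(1)$ and $\log b\sim\frac12\log\log n$, assertion a) follows from (\ref{edge}) and symmetry.

Finally, $\PP(Z(f,[1,2^K))>0)\to1$ as $K\to\infty$. By Step 4, the largest real zero of $\zeta_n$ therefore exceeds $1/2+w$ with probability tending to one, for every sequence $w\to0$. In view of (\ref{right}), this zero is tight in the open interval $(1/2,1)$. Since $\zeta(s)\to-\infty$ as $s\uparrow1$, Step 2 gives b). \qed

\section{The probability of few crossings}\label{secfew}
Put $\Psi(x,y)=\PP(\xi\le y\text{ on }[0,x])$. We use Slepian's inequality (see \cite{aw}) in the following form. Suppose that two jointly Gaussian processes have nonnegative cross-covariances. Then the events that they stay below given functions are nonnegatively correlated. For nonpositive cross-covariances, these events are nonpositively correlated. In particular, $\log\Psi(\cdot,0)$ is superadditive, and
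\[
\theta=-\lim_{x\to\infty}x^{-1}\log\Psi(x,0)
\]
exists. One has $0<\theta<\infty$, see \cite{ff}. Numerical work reported in \cite{sm} suggests a value slightly above $0.4$.

We also consider the log likelihood ratio
\[
\Lambda_n=\sup_H\sum_{j=1}^n\log\frac{\int\varphi(X_j-\mu)H(\dd\mu)}{\varphi(X_j-\Xb)},
\]
where $H$ ranges over all probability measures on $\RR$, or over those supported by at most two points. The average over $j$ of $\varphi(X_j-\Xb-u)/\varphi(X_j-\Xb)$ is $\e^{-u\Xb}L_n(u)$. If it never exceeds 1, then $\Lambda_n=0$ by concavity of the logarithm. Otherwise, moving a small mass from $\Xb$ to some $\Xb+u$ increases the likelihood. This is the gradient criterion of \cite{lindsay}:
\begin{equation}\label{grad}
\Lambda_n=0\iff L_n(u)\le\e^{u\Xb}\text{ for all }u\in\RR .
\end{equation}

\begin{theo}\label{few} For a standard normal sample, the following hold.
\begin{enumerate}
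\item[a)] If $1\le k_n=o(\sqrt{\log n})$, then $\log\PP(N_n\le k_n)\sim-\theta\sqrt{2\log n}$.
\item[b)] $\log\PP(\Lambda_n=0)\sim-\theta\sqrt{2\log n}$.
\end{enumerate}
\end{theo}

Strong approximation and Slepian's inequality were combined in \cite{dpsz} to treat random polynomials without real zeros. The additional difficulty here is that a rare event on the Gaussian range must be joined to an event on the non-Gaussian range. Because parameters are estimated, the former is not monotone in the data. It turns out, however, to be monotone in the large observations, and this suffices.

\medskip

{\sc Proof.} Take $\ell=b^{2/3}$ in Lemma \ref{couple}. Call an event {\em negligible} if its probability is $O(\e^{-Kb})$ for every $K$. Thus $\Omega_n^c$ is negligible. In case b) we redefine $w_n(z)=z\Xb$, and $Q_n,D_n,\xi_n,\zeta_n$ accordingly. Then (\ref{qn}), (\ref{close}), (\ref{zn}) and (\ref{far}) remain valid, and $\{\Lambda_n=0\}=\{D_n\le0\text{ on }\RR\}$.

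For $x\ge1$, the function $u\mapsto\int_{-1}^{x+1}\e^{-(u-v)^2/2}\dd v$ exceeds 1 on $[0,x]$, and its squared Cameron--Martin norm for $\xi$ is at most $Cx$. The Cameron--Martin formula and H\"older's inequality give
\[
\Psi(x,y+\varepsilon)\le\Psi(x,y)^{1-\lambda}\exp(C\varepsilon^2x/\lambda),\qquad\varepsilon>0,\quad0<\lambda<1.
\]
Taking $y=0$ and $y=-\varepsilon$, we see that
\begin{equation}\label{level}
\log\Psi(x,y)=-\theta x+o(x)\qquad\text{as }x\to\infty,\ y\to0 .
\end{equation}

{\em The upper bounds.} Consider the intervals $[j,j+1]\subset\{\ell\le|u|\le h\}$ with integer $j$. In case a), let $A_-$ and $A_+$ be the unions of those on which $D_n<0$ and $D_n>0$, respectively. If $N_n\le k_n$, each of these sets has at most $k_n+2$ components, and their lengths satisfy $|A_-|+|A_+|=b-o(b)$. There are $\e^{o(b)}$ such pairs of sets. On $\Omega_n$, (\ref{close}) gives $\xi\le\delta$ on $A_-$ and $-\xi\le\delta$ on $A_+$. For a fixed pair, these two events are nonpositively correlated.

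Let $A$ be one of the two sets. Its complement in $[-b/2,b/2]$ consists of at most $k_n+3$ intervals, of lengths $x_i$. For each $\varepsilon>0$ we have $\Psi(x,0)\ge c_\varepsilon\e^{-(\theta+\varepsilon)x}$ for all $x\ge0$. Slepian's inequality and (\ref{level}) now give
\[
\PP(\xi\le\delta\text{ on }A)\le\frac{\Psi(b,\delta)}{\prod_i\Psi(x_i,0)}\le\exp\big(-\theta|A|+\varepsilon b+o(b)\big).
\]
A union bound yields $\PP(N_n\le k_n)\le\e^{-\theta b+o(b)}$. In case b), the same argument applies with all intervals assigned to $A_-$.

{\em The lower bounds: an event for $|u|\le h$.} Let $r=4$ in case a) and $r=2$ in case b). For entire $f$ put
\[
R_rf(z)=z^{-r}\Big(f(z)-\sum_{k<r}f^{(k)}(0)\frac{z^k}{k!}\Big).
\]
Cauchy's estimates give $|R_rf(u)|\le C\|f\|\e^{u^2/2}$ for $|u|\le h$. Since $R_r(1+w_n)=0$, Lemma \ref{couple} and (\ref{qn}) show that, on $\Omega_n$, the functions $R_rD_n$, $R_rG_n$ and $R_rG$ differ by $o(\delta)\e^{u^2/2}$ on $[-h,h]$. Define
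\[
E=\big\{R_rG_n(u)\le-\delta\e^{u^2/2}\text{ for }|u|\le h\big\}.
\]

The covariance of $R_rG$ is $\sum_{k\ge r}(uv)^{k-r}/k!$, which is positive for all real $u,v$ by Taylor's theorem. So we may estimate the probability of $R_rG(u)\le-2\delta\e^{u^2/2}$ on separate intervals and multiply the results. On $[\ell,h]$, this inequality holds if $\xi\le-3/b$ there and $\max_{|z|\le2}|G|\le b$. By (\ref{level}), its probability is at least $\e^{-\theta b/2-o(b)}$, and the same is true on $[-h,-\ell]$.

For each integer $j$, the event that $(1+|u|)^r\e^{-u^2/2}R_rG(u)\le-1$ on $[j,j+1]$ has positive probability, because $R_rG$ is $g_r/\sqrt{r!}$ plus an independent continuous process. As $|j|\to\infty$, the left-hand side differs from $\xi$ by $o_\PP(1)$, uniformly on $[j,j+1]$. These probabilities are therefore bounded away from zero, and $[-\ell,\ell]$ costs a factor of at least $\e^{-C\ell}$. Altogether,
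\begin{equation}\label{gauss}
\PP\big(R_rG(u)\le-2\delta\e^{u^2/2}\text{ for }|u|\le h\big)\ge\e^{-\theta b-o(b)} .
\end{equation}

Put $a=0.6\,b$, and let $\mathcal F$ be the $\sigma$-field generated by the clipped values $\max(-a,\min(a,X_j))$, $j\le n$. In case b), let $E'$ be the sure event. In case a), let $E'=\{|\gamma'|\le\delta^3\}\in\mathcal F$, where
\[
\gamma'=\frac1{6\sqrt n}\sum_{j=1}^n(X_j^3-3X_j){\bf 1}\{|X_j|\le a\}.
\]
The difference $G_n'''(0)/6-\gamma'$ is centred with variance at most $\e^{-cb^2}$. Hence, in case a) and outside a negligible event, the three numbers $\gamma'$, $g_3/\sqrt6$ and $\gamma:=D_n'''(0)/6$ differ by $o(\delta^3)$. Now $g_3$ is independent of $R_4G$, and $\PP(|g_3|\le\delta^3)=\e^{-o(b)}$. In both cases, (\ref{gauss}) thus gives
\begin{equation}\label{inner}
\PP(E\cap E')\ge\e^{-\theta b-o(b)} .
\end{equation}

Outside a negligible event, $E$ implies that $q:=R_rD_n\le-\delta/2$ on $[-h,h]$. In case b), this means that $D_n(u)=u^2q(u)\le0$ there. In case a), we have $D_n(u)=u^3(\gamma+uq(u))$. Here $|\gamma|\le2\delta^3$ on $E'$, and $|q'|\le Cb$ on $[-1,1]$ by Cauchy's estimate. Any zero of $\gamma+uq(u)$ in $[-h,h]$ lies in $[-4\delta^2,4\delta^2]$, where the derivative $q+uq'$ is negative. So $D_n$ has at most one zero in $[-h,h]\setminus\{0\}$.

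{\em An event for $|u|\ge h$.} We use the notation of Section \ref{secout}. The condition $X_j>a$ means that $V_j<v_1:=\e^{0.4b^2}$. Let $O_+$ be the event that all these $V_j$ are at least 1 and that
\[
\sum_{V_j<v_1}V_j^{-s}\le\int_0^{v_1}v^{-s}\nu_n(\dd v)-\frac1b\qquad\text{for }h/b\le s\le1 .
\]
Let $O_-$ be the same event for the sample $-X_1,\ldots,-X_n$. Section \ref{sectech} shows that, outside a negligible event belonging to $\mathcal F$,
\begin{equation}\label{cost}
\PP(O_\pm\mid\mathcal F)\ge\e^{-C\ell}.
\end{equation}

For $\re s\ge0.45$, the centred sum of $V_j^{-s}$ over the $V_j\ge v_1$ has second moment at most
\[
\int_{0.4b^2}^\infty\e^{0.1y-y^2/(2b^2)}\dd y\le10\,\e^{-0.04b^2}.
\]
By (\ref{mean}), this sum is bounded by $1/(2b)$ on $[h/b,1]$, outside a negligible event. Then $O_+$ implies $\sum_jV_j^{-s}\le m_n(s)-1/(2b)$ on $[h/b,1]$, and $\zeta_n<0$ there by (\ref{zn}). For $s>1$ we have $\sum_jV_j^{-s}\le\sum_jV_j^{-1}\le m_n(1)-1/(2b)$, and $\zeta_n(s)<0$ by (\ref{far}). Thus, outside a negligible event, $O_+\cap O_-$ implies that $D_n(u)<0$ for $|u|\ge h$.

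{\em Joining the two events.} With $f_x(z)=\e^{zx-z^2/2}$, we have $R_rG_n=n^{-1/2}\sum_jR_rf_{X_j}$. Since $\partial_xf_x(z)=zf_x(z)$, Taylor's theorem gives
\[
\partial_xR_rf_x(u)=R_{r-1}f_x(u)=\frac{H_{r-1}(x-u')f_x(u')}{(r-1)!}
\]
for some $u'$ between $0$ and $u$, where $H_1(y)=y$ and $H_3(y)=y^3-3y$. If $|x|>a$ and $|u|\le h$, this has the sign of $x$.

Given $\mathcal F$, the values $|X_j|$ that exceed $a$ are independent, and we have just shown that $E$ is decreasing in them. So are $O_+$ and $O_-$. Harris' inequality \cite{harris} states that decreasing events in independent variables are nonnegatively correlated. Applying it conditionally on $\mathcal F$, and using (\ref{inner}) and (\ref{cost}), we obtain
\[
\PP(E\cap E'\cap O_+\cap O_-)\ge\e^{-\theta b-o(b)} .
\]
Outside a negligible event, this intersection implies $N_n\le1$ in case a) and $\Lambda_n=0$ in case b). \qed

\section{The proof of (\ref{cost})}\label{sectech}
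By symmetry it is enough to treat $O_+$. The number of points $V_j<v_1$ is binomial with mean $\mu=n(1-\Phi(a))\asymp\e^{0.32b^2}$. By Chernoff's bound, it is at most $m=\lceil\mu+b\sqrt\mu\rceil$ outside a negligible event. Given $\mathcal F$, these points are i.i.d.\ with law $\nu_n/\mu$ on $(0,v_1)$. Deleting points preserves $O_+$, so we may assume that there are exactly $m$ of them, say $V_1',\ldots,V_m'$.

All of them exceed $\sqrt b$ with probability at least $(1-\sqrt b/\mu)^m\ge\e^{-2\sqrt b}$. We condition on this event. The points remain i.i.d., and their intensity measure is $(1+\varepsilon_n)\nu_n$ on $(\sqrt b,v_1)$, where $0\le\varepsilon_n\le Cb\,\e^{-0.16b^2}$. For $h/b\le s\le1$ put
\[
U(s)=\sum_{j=1}^m(V_j')^{-s},\qquad\rho(s)^2=m\,\BE(V_1')^{-2s},\qquad\eta(s)=\frac{U(s)-\BE U(s)}{\rho(s)}.
\]
In this range $m_n(s)\le\e^{0.14b^2}$, so that
\[
\BE U(s)\le\int_0^{v_1}v^{-s}\nu_n(\dd v)+\e^{-cb^2},\qquad\frac{(\BE U(s))^2}{m}\le\e^{-cb^2}.
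\]
Integration over $(\sqrt b,2\sqrt b)$ gives $\rho(s)^2\ge c\,b^{1/2-s}\ge c\,b^{-1/2}$. Hence $O_+$ occurs as soon as $\eta\le-1$ on $[h/b,1]$.

The same bounds show that $\eta(s)$ has variance $1-o(1)$, and that its summands are bounded by $b^{-s/2}/\rho(s)\le Cb^{-1/4}$. Since $\Phi(-2)>0.022$, the Berry--Esseen theorem gives
\begin{equation}\label{point}
\PP(\eta(s)\le-2)\ge0.02,\qquad h/b\le s\le1 .
\end{equation}

Let $Y_s$ have a density proportional to $\exp(-(2s-1)y-y^2/(2b^2))$ on $(\log\sqrt b,\log v_1)$. Then $\rho'(s)/\rho(s)=-\BE Y_s$, so the derivative of $v^{-s}/\rho(s)$ is $(\BE Y_s-\log v)\,v^{-s}/\rho(s)$. It follows that
\[
\BE\,\eta'(s)^2\le{\rm Var}(Y_s).
\]
Conditioning a normal law on an interval does not increase its variance, so ${\rm Var}(Y_s)\le b^2$. For $s>1/2$, the variable $Y_s-\log\sqrt b$ is stochastically smaller than an exponential variable with rate $2s-1$, so ${\rm Var}(Y_s)\le2/(2s-1)^2$. Consequently,
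\[
\int_{h/b}^1\BE|\eta'(s)|\,\dd s\le\ell+C\log b .
\]

We can thus split $[h/b,1]$ into at most $C\ell$ intervals $I$ with $\BE\int_I|\eta'|\le0.01$. By (\ref{point}) and Markov's inequality, $\PP(\eta\le-1\text{ on }I)\ge0.01$ for each of them. These events are decreasing in the independent variables $1/V_j'$. By Harris' inequality, they occur together with probability at least $\e^{-C\ell}$. Since $\sqrt b\le\ell$, this proves (\ref{cost}). \qed

\section{Remarks and open problems}\label{secrem}
\subsection{Remark (Sub-Gaussian samples)}
By (\ref{grad}), Theorem \ref{few} b) gives the probability that the centred empirical distribution inherits the bound $\e^{t^2/2}$ on its moment generating function from the normal law. It is also the probability that a single atom maximizes the likelihood over all mixing distributions. This probability tends to zero faster than every negative power of $\log n$, and more slowly than every negative power of $n$.

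\subsection{Remark (Finite samples)}
The growth of $N_n$ is very slow: $\sqrt{2\log n}/\pi$ is still below 2 at $n=10^8$. The theorems describe the structure of $M_n$, and they should not be read as numerical approximations for ordinary sample sizes.

\subsection{Remark (Two open problems)}
Theorems \ref{main} and \ref{outer} suggest that
\[
\BE N_n=\frac{\sqrt{2\log n}}{\pi}+\frac{\log\log n}{2\pi}+O(1).
\]
We have not proved this, since our error bounds hold only in probability and are too coarse.

Secondly, Theorem \ref{few} determines only the leading term of the logarithm. In view of Step 4 in Section \ref{secout}, we expect the outer range to contribute a power of $\log n$ to $\PP(\Lambda_n=0)$, governed by the persistence exponent of the correlation $1/\cosh(x/2)$ studied in \cite{dpsz}.

\begin{thebibliography}{99}\small
\bibitem{aw} Aza\"\i s, J.-M., Wschebor, M. (2009). {\em Level Sets and Extrema of Random Processes and Fields}. Wiley.
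\bibitem{bbm} Ben Arous, G., Bogachev, L., Molchanov, S. (2005). Limit theorems for sums of random exponentials. {\em Probab. Theory Related Fields} 132.
\bibitem{bc} Bickel, P., Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In {\em Statistics and Probability: A Raghu Raj Bahadur Festschrift}. Wiley Eastern.
\bibitem{bkl} Bovier, A., Kurkova, I., L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. {\em Ann. Probab.} 30.
\bibitem{bdim} Buraczewski, D., Dong, C., Iksanov, A., Marynych, A. (2023). Limit theorems for random Dirichlet series. {\em Stochastic Process. Appl.} 165.
\bibitem{cp} Can, V.H., Pham, V.-H. (2019). Persistence probability of random Weyl polynomial. {\em J. Stat. Phys.} 176.
\bibitem{cuzick} Cuzick, J. (1976). A central limit theorem for the number of zeros of a stationary Gaussian process. {\em Ann. Probab.} 4.
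\bibitem{dpsz} Dembo, A., Poonen, B., Shao, Q.-M., Zeitouni, O. (2002). Random polynomials having few or no real zeros. {\em J. Amer. Math. Soc.} 15.
\bibitem{dv} Do, Y., Vu, V. (2020). Central limit theorems for the real zeros of Weyl polynomials. {\em Amer. J. Math.} 142.
\bibitem{eh} Ebner, B., Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. {\em TEST} 29.
\bibitem{ff} Feldheim, N., Feldheim, O. (2015). Long gaps between sign-changes of Gaussian stationary processes. {\em Int. Math. Res. Not.}
\bibitem{harris} Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. {\em Proc. Cambridge Philos. Soc.} 56.
\bibitem{hartigan} Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In {\em Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}, Vol. II.
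\bibitem{hj} Henze, N., Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d.\ and GARCH data based on the empirical moment generating function. {\em TEST} 28.
\bibitem{hk} Henze, N., Koch, S. (2020). On a test of normality based on the empirical moment generating function. {\em Statist. Papers} 61. arXiv:1612.08586.
\bibitem{hv} Henze, N., Visagie, J. (2020). Testing for normality in any dimension based on a partial differential equation involving the moment generating function. {\em Ann. Inst. Statist. Math.} 72.
\bibitem{kk} Kabluchko, Z., Klimovsky, A. (2014). Complex random energy model: zeros and fluctuations. {\em Probab. Theory Related Fields} 158.
\bibitem{kmt} Koml\'os, J., Major, P., Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. {\em Z. Wahrsch. Verw. Gebiete} 32.
\bibitem{lindsay} Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.} 11.
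\bibitem{ls} Liu, X., Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. {\em J. Statist. Plann. Inference} 123.
\bibitem{sm} Schehr, G., Majumdar, S.N. (2008). Real roots of random polynomials and zero crossing properties of diffusion equation. {\em J. Stat. Phys.} 132.
\bibitem{slud} Slud, E. (1991). Multiple Wiener--It\^o integral expansions for level-crossing-count functionals. {\em Probab. Theory Related Fields} 87.
\bibitem{zghoul} Zghoul, A.A. (2010). A goodness of fit test for normality based on the empirical moment generating function. {\em Comm. Statist. Simulation Comput.} 39.
\end{thebibliography}

\end{document}
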